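\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\setR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\Rag}{R^{\mathrm{ag}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\lvc}{lvc}

\title{On the exact sample complexity of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

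\begin{document}

\begin{abstract}
We determine the exact coefficient of $\ln k/k$ in the minimax risk of every bounded class of finite pseudo-dimension, for cross-entropy and for Gaussian and Poisson regression. It is a local form of VC-density. For a neural network with $m$ weights definable in an o-minimal structure, the agnostic sample complexity under cross-entropy is at most $(m+o(1))\ln(1/\eps)/\eps$. For deep and wide fully connected networks, both the logarithm and the coefficient are asymptotically optimal.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

\subsection{Introduction}

Recall that a binary neural network is usually trained through its real output $F(x,\bar w)$, where $x\in\setR^n$ is the input and $\bar w\in\setR^m$ lists the weights and biases. This output is read as the log-odds of the label $1$, and is charged the cross-entropy loss. We call the network \emph{definable} if $F$ is definable in an o-minimal expansion of the real field. Networks built from ReLU, $\tanh$ and restricted analytic activations are of this kind; see \cite{KC} for many other architectures.

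Usvyatsov \cite{U} proposed that the sample complexity of a definable network should be linear in $m$, although its VC-dimension can be of order $m^2$ \cite{KS}. His reason was that its VC-density is at most $m$, and he was prepared to pay a factor $\log(1/\eps)$ in the accuracy $\eps$. For the agnostic $0$-$1$ loss, which is the setting of \cite{U}, this cannot be done. A class of VC-dimension $d$ requires $\Omega(d/\eps^2)$ examples \cite[Theorem 6.8]{SB}. The obstacle is the constant $C$ in the growth bound $Ck^m$, which depends on the network. This leaves the question of what VC-density does measure in learning, and whether the number of weights is ever the true sample complexity.

We answer this question for cross-entropy and for regression. Let $\cF$ be any bounded class of finite pseudo-dimension. Let $R(k)$ be its minimax expected excess loss from $k$ examples, when the distribution of the inputs is arbitrary and unknown. Let $M(k)$ be the largest number of members of $\cF$ whose value vectors on some $k$ inputs have all their Euclidean distances between $1/\ln k$ and $\ln k$. Our main result, Theorem \ref{thm:main}, says that
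\begin{equation}\label{eq:intro}
 |kR(k)-\ln M(k)|\le\gamma\ln M(k)+O_\gamma(\ln\ln k)\qquad\text{for every }\gamma>0 .
\end{equation}
The formula is the same for Bernoulli, Gaussian and Poisson responses. For cross-entropy it also holds in the agnostic setting, so a misspecified model costs nothing to first order. In particular the sample complexity $k(\eps)$ satisfies
\begin{equation}\label{eq:intro2}
 \limsup_{\eps\to0}\frac{\eps\,k(\eps)}{\ln(1/\eps)}=\limsup_{k\to\infty}\frac{\ln M(k)}{\ln k}.
\end{equation}
We call the right-hand side the \emph{local VC-density} of $\cF$.

For a definable network the local VC-density is at most $m$. For a fully connected network with any non-affine Lipschitz definable activation, it is $(1-o(1))m$ as depth and width grow (Theorem \ref{thm:networks}). Under cross-entropy, with no restriction on the weights or on the data, these networks therefore need
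\[
 k(\eps)\approx\frac m\eps\ln\frac1\eps
\]
examples, with leading constant one. This has the shape proposed in \cite{U}, and the factor $\ln(1/\eps)$ turns out to be necessary.

\smallskip

That local entropy determines minimax rates up to constant factors goes back to Le Cam and Birg\'e; see Yang and Barron \cite{YB}. For unknown input distributions, rates in terms of empirical entropy were obtained in \cite{RST} for regression and in \cite{BFR} for conditional densities. Classification with bounded noise was treated through local entropy in \cite{ZH}. Exact constants are known for cumulative risk \cite{HO} and for particular models, such as sparse normal means \cite{DJHS}. We know of no earlier result giving the exact constant for the risk of a general class. The upper bound $m\ln k/k$ by itself is an easy combination of known tools. The content of the paper is that the upper and lower bounds in \eqref{eq:intro} meet for every class.

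The main new step is structural (Proposition \ref{prp:sparse}). Every local packing of a class of finite pseudo-dimension contains a family of almost the same size which, on suitable inputs and after rescaling, consists of boundedly sparse vectors. We then choose the input distribution so that none of their coordinates can be found. Our upper bounds use progressive mixtures with priors that depend on the unlabeled inputs, as in \cite{Ca,QRZ}. Other borrowed ideas are credited where they occur.

The results are asymptotic in $k$ for a fixed class, and the lower order terms depend on the pseudo-dimension. The learners need not output a member of the class, and we make no claim about their running time.

\section{The setting}

\subsection{Losses and sample complexity}

Fix a finite measure $\nu$ on $\setR$, not concentrated at one point, such that $\Phi(v)=\ln\int e^{vy}\,\nu(dy)$ is finite for all $v$. Let $p_v(y)=e^{vy-\Phi(v)}$, a probability density with respect to $\nu$. Predicting $v$ when the response is $y$ costs $-\ln p_v(y)$. Put
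\[
 K(v,v')=\KL(p_v\|p_{v'})=\Phi(v')-\Phi(v)-\Phi'(v)(v'-v).
\]
Counting measure on $\{0,1\}$ gives the \emph{cross-entropy} loss $\ln(1+e^v)-yv$. Regression with Gaussian noise of variance $s^2$ is obtained by recording the response divided by $s^2$; then $K(v,v')=(v-v')^2/2s^2$.

Since $\Phi$ is smooth and $\Phi''>0$, the following hold for $v,v'$ in any bounded interval:
\begin{equation}\label{eq:K}
\begin{gathered}
 K(v,v')\asymp(v-v')^2,\qquad |\nabla K(v,v')|=O(|v-v'|),\\
 \int p_v\ln^2\frac{p_v}{p_{v'}}\,d\nu=O((v-v')^2),\qquad
 \int\sqrt{p_vp_{v'}}\,d\nu\le1-c(v-v')^2 .
\end{gathered}
\end{equation}

Let $\cF$ be a class of real functions on a set $\cX$. For a distribution $\cD$ of pairs $(x,y)$, let $L_\cD(f)$ be the expected loss of $f$. Define
\[
 R(k)=\inf_{\hat f}\ \sup_{\cD}\Big(\E L_\cD(\hat f)-\inf_{f\in\cF}L_\cD(f)\Big).
\]
Here $\hat f\colon\cX\to\setR$ is computed from $k$ independent examples. The supremum is over all $\cD$ in which $x$ has any distribution and $y\sim p_{f^*(x)}$ for some $f^*\in\cF$. The excess loss of $\hat f$ is then the average over $x$ of $K(f^*(x),\hat f(x))$.

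For cross-entropy we also define the \emph{agnostic} risk $\Rag(k)\ge R(k)$, by taking the supremum over all distributions on $\cX\times\{0,1\}$. In either setting, $k(\eps)$ is the least $k$ for which the risk is at most $\eps$. As is customary, we assume that the selections made by our learners are measurable.

\subsection{VC-dimension and VC-density}

The \emph{subgraph} of $f$ is $\{(x,t)\colon f(x)>t\}$. The \emph{pseudo-dimension} of $\cF$ is the VC-dimension of its family of subgraphs. Let $\tau(u)$ be the largest number of subsets that this family cuts out of a set of at most $u$ points. The \emph{VC-density} of $\cF$ is $\vc(\cF)=\limsup_u\ln\tau(u)/\ln u$.

Unless stated otherwise, $\cF$ takes values in $[-B,B]$ and has pseudo-dimension at most $d$, where $B,d\ge1$. We write $\ell=\ln k$ and assume that $k$ is large. Constants, and the meaning of ``large'', depend only on $B$, $d$, $\nu$, and on $\gamma$ once it has been fixed. When a list of inputs is understood, $\|\cdot\|$ and $\|\cdot\|_1$ denote the Euclidean norm and the sum of absolute values of the vector of values.

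We need two standard estimates.

\begin{lem}\label{lem:packing}
Let $0<\alpha\le1$. Suppose that $N\ge2$ members of $\cF$ have pairwise $\|\cdot\|_1$-distances at least $\alpha$ on a list of $r$ inputs. If $\tau(u)\le C_0u^m$ for all $u\ge1$, then
\[
 \ln N\le m\ln(Br/\alpha)+C\ln\ln(3Br/\alpha),
\]
where $C$ depends only on $C_0$ and $m$. In particular, by the Sauer--Shelah lemma, $\ln N=O(\ln(2r/\alpha))$.
\end{lem}

\begin{proof}
Choose an input from the list and a height from $[-B,B]$, both uniformly. This point separates a given pair of subgraphs with probability at least $\alpha/2Br$. So some $u=\lceil4Br\alpha^{-1}\ln N\rceil$ points separate all pairs. Now solve $N\le C_0u^m$ for $N$.
\end{proof}

Since $\|\cdot\|\le\|\cdot\|_1$, the lemma also bounds Euclidean packings.

\begin{lem}\label{lem:thin}
Let $\cA$ be a family of subsets of a finite set, of VC-dimension at most $d$. Keep each point independently with probability $p$. The expected number of distinct traces of $\cA$ on the kept points is at least $p^d|\cA|$.
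\end{lem}

\begin{proof}
Call this expectation $N(p)$. Differentiation shows that $pN'(p)$ is the expected number of pairs of traces that differ in exactly one point. A family of VC-dimension at most $d$ has at most $d$ times as many such pairs as members \cite{HLW}. Hence $pN'(p)\le dN(p)$, and we integrate from $p$ to $1$.
\end{proof}

\subsection{Local VC-density}

\begin{dfn}
Let $M(k)$ be the largest size of a set $\cS\subseteq\cF$ such that, on some list of $k$ inputs (repetitions allowed),
\[
 1/\ell\le\|f-g\|\le\ell\qquad\text{for all distinct }f,g\in\cS .
\]
The \emph{local VC-density} of $\cF$ is $\lvc(\cF)=\limsup_k\ln M(k)/\ln k$.
\end{dfn}

Lemma \ref{lem:packing} gives $\ln M(k)=O(\ell)$ and $\lvc(\cF)\le\vc(\cF)\le d$. The first inequality can be strict: indicators of rays $[a,\infty)$ have $\vc=1$ and $\lvc=0$.

\subsection{O-minimality}

The subgraphs of a definable network form a definable family indexed by $\bar w\in\setR^m$. So the following theorem of Karpinski and Macintyre \cite{KM} and Johnson and Laskowski \cite{JL} applies; see also \cite{ADHMS}.

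\begin{fct}\label{fct:omin}
A family of sets that is definable in an o-minimal structure and indexed by $m$ parameters cuts out $O(u^m)$ subsets from any set of $u$ points.
\end{fct}

We also use that a definable function of one variable is $C^1$ outside a finite set, with piecewise monotone derivative.

\section{Sample complexity I}

This section proves the upper bounds. Our learners use $k-1$ examples. To predict at a new input, they append it as $x_k$ and work with the multiset $\mathbf x=\{x_1,\dots,x_k\}$. So we must bound the expected loss on the last of $k$ independent examples. Given $\mathbf x$, the order of the inputs is uniformly random.

We begin with a fixed multiset of $r$ inputs, presented in uniformly random order, with independent responses $y_i\sim p_{f^*(x_i)}$. Let $\cG\subseteq\cF$ be a maximal set with pairwise Euclidean distances at least $1$, chosen without reference to the order. Let $\pi_t$ be the posterior on $\cG$ after $t$ examples, starting from the uniform prior. Put
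\[
 S_t=\sum_{g\in\cG}\prod_{i\le t}\frac{p_{g(x_i)}(y_i)}{p_{f^*(x_i)}(y_i)},\qquad
 q_{\pi,x}=\sum_{g\in\cG}\pi(g)\,p_{g(x)} .
\]

\begin{lem}\label{lem:mixture}
Let $0\le a<b\le i\le r$, and let $\pi$ be the average of $\pi_a,\dots,\pi_{b-1}$. Then
\[
 \E\KL(p_{f^*(x_i)}\|q_{\pi,x_i})\le\frac{\E\ln S_a+O(1)}{b-a}.
\]
\end{lem}

\begin{proof}
For $t<i$, the inputs $x_i$ and $x_{t+1}$ have the same law given the first $t$ examples. Hence $\E\KL(p_{f^*(x_i)}\|q_{\pi_t,x_i})=\E\ln S_t-\E\ln S_{t+1}$. Sum over $t$ and use convexity. Some $g\in\cG$ has $\|g-f^*\|<1$, and its term alone gives $\E\ln S_b\ge-O(1)$ by \eqref{eq:K}.
\end{proof}

A learner has to output a number rather than a mixture. The next lemma makes this conversion without losing a constant factor, except at inputs where the mixture is visibly poor.

\begin{lem}\label{lem:plugin}
For a mixture $q$ of densities $p_v$ with $|v|\le B$, let $\hat v=\hat v(q)$ minimize $\Psi(v)=\KL(p_v\|q)$ on $[-B,B]$. For every $\gamma>0$ there is $c_\gamma>0$ such that, if $\Psi(\hat v)\le c_\gamma$, then
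\[
 K(v,\hat v)\le(1+\gamma)\Psi(v)\qquad\text{for all }|v|\le B .
\]
For every such mixture $q$, one has $K(v,\hat v)=O(\Psi(v))$ on $[-B,B]$.
\end{lem}

\begin{proof}
Write $\Psi(v)=K(v,\hat v)+\Gamma(v)$, where $\Gamma(v)=\int p_v\ln(p_{\hat v}/q)\,d\nu$. Then $\Gamma(\hat v)\ge0$, and minimality gives $\Gamma'(\hat v)(v-\hat v)\ge0$. So
\[
 \Gamma(v)\ge-\tfrac12(v-\hat v)^2\sup_{[-B,B]}|\Gamma''| .
\]
By \eqref{eq:K} it suffices to show that the supremum tends to $0$ along any sequence of mixtures with $\Psi(\hat v)\to0$. By Pinsker's inequality, $\ln(p_{\hat v}/q)\to0$ in $\nu$-measure along such a sequence. Also $|\ln(p_{\hat v}/q)|\le C(1+|y|)$ and $|\partial_v^2p_v|\le Ce^{C|y|}$, so dominated convergence applies. The last assertion follows by taking $\gamma=1$, because $K$ is bounded on $[-B,B]^2$.
\end{proof}

At the remaining inputs we learn again from fresh examples. This use of abstention is in the spirit of Bousquet and Zhivotovskiy \cite{BZ}.

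\begin{thm}\label{thm:upper}
For every $\gamma>0$ we have $kR(k)\le(1+\gamma)\ln M(k)+O(\ln\ell)$.
\end{thm}

\begin{proof}
Assume $\gamma<1/4$ and put $b=\lceil\gamma k\rceil$. Condition on $\mathbf x$ and choose $\cG$ as above. Then $\ln|\cG|=O(\ell)$ by Lemma \ref{lem:packing}.

At most $M(k)$ members of $\cG$ lie within $\ell/2$ of $f^*$. Their total contribution to $S_b$ has mean at most $M(k)$. For any other $g$, the square root of its term has mean at most
\[
 \big(1-c\|g-f^*\|^2/k\big)^b\le e^{-c\gamma\ell^2/4},
\]
by \eqref{eq:K} and Maclaurin's inequality for symmetric means. Hence $\E\sqrt{S_b}\le\sqrt{M(k)}+1$, and $\E\ln S_b\le\ln M(k)+\ln4$. Let $\pi$ be the average of $\pi_t$ over $b\le t<k-b$. By Lemma \ref{lem:mixture},
\begin{equation}\label{eq:mix}
 \E\KL(p_{f^*(x_i)}\|q_{\pi,x_i})\le\frac{\ln M(k)+O(1)}{k-2b}\qquad(i>k-b).
\end{equation}

Call an index $i>k-b$ \emph{doubtful} if $\KL(p_v\|q_{\pi,x_i})>c_\gamma$ for all $|v|\le B$. The learner can tell which indices are doubtful. By \eqref{eq:mix}, their number $r$ has mean $O(\ell)$.

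If $k$ is not doubtful, we output $\hat v(q_{\pi,x_k})$. By Lemma \ref{lem:plugin}, this case contributes at most $1+\gamma$ times the right side of \eqref{eq:mix} to the risk.

If $k$ is doubtful, we start afresh, using only the doubtful examples. Condition also on the first $k-b$ examples. This determines the multiset of doubtful inputs. The index $k$ is doubtful with probability $r/b$, and in that case the doubtful inputs come in uniformly random order, ending with $x_k$. Apply Lemma \ref{lem:mixture} to this multiset, averaging over all $r$ times, and then the last assertion of Lemma \ref{lem:plugin}. By Lemma \ref{lem:packing} the resulting prediction has expected excess loss $O(\ln(2r)/r)$. So this case contributes $O(\E\ln(2+2r)/b)=O(\ln\ell/k)$.

Since $\gamma$ can be taken arbitrarily small, the theorem follows.
\end{proof}

For cross-entropy we can drop all assumptions on the data. We use the observation, familiar from Audibert's star estimator \cite{Au}, that the midpoint of two good but distant predictors is better than both.

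\begin{thm}\label{thm:agnostic}
Consider the cross-entropy loss.
\begin{enumerate}
\item For every $\gamma>0$ we have $k\Rag(k)\le(1+\gamma)\ln M(k)+O(1)$.
\item If $\cF$ is a possibly unbounded class with $\tau(u)=O(u^m)$, then $k\Rag(k)\le m\ell+O_\cF(\ln\ell)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\cL$ be a finite list of predictors that depends only on $\mathbf x$ and on the first $b$ examples. Run Bayesian prediction with the uniform prior on $\cL$ over the examples $b+1,\dots,k$. A mixture of Bernoulli laws is Bernoulli, so these are legal predictions. Their total loss exceeds that of the best member of $\cL$ by at most $\ln|\cL|$. Now predict at $x_k$ with the average of the $k-b$ posteriors used. By exchangeability and convexity, the expected loss is at most
\begin{equation}\label{eq:list}
 \frac1{k-b}\,\E\Big[\ln|\cL|+\min_{g\in\cL}\sum_{i>b}-\ln p_{g(x_i)}(y_i)\Big].
\end{equation}

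For (2), clip all functions to $[-\ell,\ell]$. This raises each loss by at most $1/k$ and does not increase $\tau$. Take $b=0$, and let $\cL$ be a maximal $1$-separated set for $\|\cdot\|_1$ on $\mathbf x$. The loss is $1$-Lipschitz, so \eqref{eq:list} and Lemma \ref{lem:packing} give the claim.

For (1), assume $\gamma<1/4$ and put $b=\lceil\gamma k\rceil$. Using only $\mathbf x$, choose a maximal $1$-separated set $\cN\subseteq\cF$ for $\|\cdot\|_1$. In $\cN$ choose a maximal set of \emph{centers} at Euclidean distances at least $1/\ell$. Divide $\cN$ into cells of radius at most $1/\ell$ around the centers.

Condition on the multiset of labeled examples. Let $L$, $L_0$ and $L_1$ be $k$ times the average loss on all the examples, on the first $b$, and on the remaining ones. Let $\cN'\supseteq\cN$ be the set of midpoints of pairs from $\cN$, so that $\ln|\cN'|=O(\ell)$. With probability at least $1-1/k$,
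\begin{equation}\label{eq:lip}
 \text{each of }L_0-L,\ L_1-L,\ L_0-L_1\text{ is $\theta$-Lipschitz on }(\cN',\|\cdot\|),
\end{equation}
where $\theta=O(\sqrt\ell)$. Indeed, the three functions are bounded multiples of one another. An increment of $L_0-L$ between $g$ and $g'$ is $\frac kb\sum_ia_i(\xi_i-b/k)$, where $\sum a_i^2\le\|g-g'\|^2$ and the $\xi_i$ are the indicators of a random $b$-subset. These indicators are negatively associated \cite{JP}. So Hoeffding's inequality applies to the terms of each sign, and a union bound gives \eqref{eq:lip}.

Let $f_0$ minimize $L_0$ on $\cN$. Let $f_1$ minimize $L_0(h)+\theta\|h-f_0\|$ over $h=(f_0+g)/2$ with $g\in\cN$. Let $\cL$ consist of $f_1$ and one minimizer of $L_0$ from each cell whose center is within $\ell/2$ of $f_0$. Then $|\cL|\le M(k)+1$. We claim that under \eqref{eq:lip},
\[
 \min_{\cL}L_1\le L_1(g)+1\qquad\text{for all }g\in\cN .
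\]
Put $D=\|g-f_0\|$. If $D\le\ell/2-1$, the member of $\cL$ in the cell of $g$ loses at most $2\theta/\ell\le1$. Otherwise let $h=(f_0+g)/2$. By \eqref{eq:lip} and the choice of $f_1$,
\[
 L_1(f_1)-L_1(f_0)\le L_0(h)-L_0(f_0)+\theta D/2\le L_1(h)-L_1(f_0)+\theta D .
\]
The loss is strongly convex on $[-B,B]$, and $L(f_0)-L(g)\le\theta D$. Therefore
\[
 L_1(h)-L_1(g)\le\tfrac12\big(L(f_0)-L(g)\big)-cD^2+\theta D/2\le\theta D-cD^2 .
\]
Thus $L_1(f_1)-L_1(g)\le2\theta D-cD^2<0$, which proves the claim.

Passing from $\cN$ to $\cF$ costs at most $1$ in total loss, and the failure of \eqref{eq:lip} costs $O(1)$ in expectation. So \eqref{eq:list} gives $\Rag(k)\le(\ln M(k)+O(1))/(k-b)$, and we rename $\gamma$.
\end{proof}

\section{Sample complexity II}

We now prove the matching lower bound. The packing that defines $M(k)$ may have any geometry, and its given inputs need not make learning hard. We first show that other inputs turn a large part of it into a family of sparse vectors. Below, a tuple is identified with the set of its entries.

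\begin{prp}\label{prp:sparse}
There exist an integer $0\le j\le4d$, disjoint finite sets $Z_1,\dots,Z_j$ with union $Z$, and a set $\cA\subseteq Z_1\times\dots\times Z_j$, together with
\begin{itemize}
\item inputs $x_z$ for $z\in Z$ and one further input $x_*$, not necessarily distinct,
\item numbers $\delta_z$ with $0<|\delta_z|\le4B$ for $z\in Z$,
\item functions $f_0\in\cF$ and $f_a\in\cF$ for $a\in\cA$,
\end{itemize}
such that:
\begin{enumerate}
\item $|\cA|\ge M(k)\,\ell^{-O(1)}$;
\item each $Z_c$ is a singleton or satisfies $\sum_{z\in Z_c}\delta_z^{-2}\le k\ell^{-2}$;
\item for each $a\in\cA$ we have $|f_a(x_*)-f_0(x_*)|\le1/(\ell\sqrt k)$ and
\[
 \sum_{z\in Z}\Big(\frac{f_a(x_z)-f_0(x_z)}{\delta_z}-\one_{z\in a}\Big)^2=O(\ell^{-4}).
\]
\end{enumerate}
\end{prp}

\begin{proof}
\emph{Step 1: the input $x_*$.} Let $\cS$ and $x_1,\dots,x_k$ attain $M(k)$, and fix $f'\in\cS$. The average of $(f(x_i)-f'(x_i))^2$ over $i$ and $f\in\cS$ is at most $\ell^2/k$. So at some input $x_*$, three quarters of the functions are within $2\ell/\sqrt k$ of $f'(x_*)$. At the cost of a factor $O(\ell^2)$ in $|\cS|$, we may assume that all values at $x_*$ lie in an interval of length $1/(\ell\sqrt k)$. Fix $f_0$ in the remaining set $\cS$.

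\smallskip
\emph{Step 2: random marks.} For each $i\le k$, take a Poisson process on $\{1/k\le|t|\le2B\}$ with intensity $\lambda|t|\,dt$, independently over $i$. Call the resulting pairs $z=(i,t)$ \emph{marks}, and write $x_z=x_i$ and $t_z=t$. Say that $f$ \emph{hits} $z$ if the point $(x_z,f_0(x_z)+t_z)$ lies in exactly one of the subgraphs of $f$ and $f_0$. The sets of marks hit by the members of $\cS$ form a family of VC-dimension at most $d$.

For real $v,v'$ we have $|\int_v^{v'}|t|\,dt|\ge(v-v')^2/4$. So for distinct $f,g\in\cS$, the expected number of marks hit by exactly one of them is at least
\[
 \lambda\big(\|f-g\|^2/4-1/k\big)\ge\lambda/(5\ell^2).
\]
Since $\ln|\cS|=O(\ell)$, at intensity $\lambda=\ell^4$ all the hit sets are distinct with probability $1-o(1)$. We now lower the intensity. Put
\[
 q=4d,\qquad\rho=\ell^{-2q-2},\qquad\lambda=\rho^8 .
\]
By Lemma \ref{lem:thin}, the expected number of distinct hit sets at this intensity is at least $\frac12(\lambda/\ell^4)^d|\cS|$.

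\smallskip
\emph{Step 3: most hit sets come from sparse functions.} Put $r_f(z)=(f(x_z)-f_0(x_z))/t_z$. If $f$ hits $z$, then $|r_f(z)|\ge1$. Call $f\in\cS$ \emph{good} if
\[
 |r_f(z)|\le\lambda^{-d}\ \text{ for all }z,\qquad\text{and}\qquad
 \Sigma_f:=\sum_z\min\big(1,r_f(z)^2/\rho^2\big)\le q .
\]
The expected number of marks that violate the first condition is at most $\lambda^{2d+1}\|f-f_0\|^2\le\lambda^{2d}$. For the second condition,
\[
 \E\Sigma_f\le2\lambda\rho^{-2}\|f-f_0\|^2\ln(2Bk)\le\rho^4 .
\]
The summands lie in $[0,1]$, so the exponential formula for Poisson processes gives $\E\rho^{-4\Sigma_f}\le\exp(\rho^{-4}\E\Sigma_f)\le e$. Hence $\Pr(\Sigma_f>q)\le e\rho^{4q}=e\lambda^{2d}$.

Call $t_z^{-2}$ the \emph{cost} of $z$. The expected total cost is $O(\lambda k\ell)$. So the total cost exceeds $k\lambda^{-2d}$ with probability at most $\lambda^{2d}$.

All these probabilities are $o((\lambda/\ell^4)^d)$. Therefore we can fix a set of marks of total cost at most $k\lambda^{-2d}$ on which the good functions have at least $\frac14(\lambda/\ell^4)^d|\cS|$ distinct hit sets. Keep one good function for each of them. At least $M(k)\ell^{-O(1)}$ functions remain.

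\smallskip
\emph{Step 4: making the family homogeneous.} Put $\rho_s=\rho\ell^{2s}$, so that $\rho_{q+1}=1$. A good $f$ has at most $q$ marks with $|r_f|\ge\rho$. So for some $0\le s\le q$, no $|r_f(z)|$ lies in $[\rho_s,\rho_{s+1})$. Let $a(f)=\{z\colon|r_f(z)|\ge\rho_{s+1}\}$. This set has at most $q$ elements and contains the hit set of $f$. Since $\Sigma_f\le q$,
\begin{equation}\label{eq:rest}
 \sum_{z\notin a(f)}r_f(z)^2\le q\rho_s^2 .
\end{equation}
Losing a constant factor, we may assume that $s$ and $j=|a(f)|$ do not depend on $f$, and that the sets $a(f)$ are distinct. Color the marks at random with $j$ colors. Losing another constant factor, we may assume that each $a(f)$ has one mark of each color.

Pack the marks greedily into $\ell^{O(1)}$ bins, each of which is a singleton or has total cost at most $k\rho^4$. For each color $c$, record the bin of the mark of $a(f)$ with that color, and the multiple $\alpha_c$ of $\rho$ nearest to the value of $r_f$ there. There are $\ell^{O(1)}$ possible records. Keep the functions with the most common one.

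Let $\cA$ be the set of the remaining $a(f)$, and write $f_a$ for the function with $a(f)=a$. Let $Z_c$ consist of the marks of color $c$ that occur in $\cA$. For $z\in Z_c$ put $\delta_z=\alpha_ct_z$. Then (1) holds. Since $|\alpha_c|\ge\rho_{s+1}/2\ge\rho$, the choice of bins gives (2). By \eqref{eq:rest}, the sum in (3) is at most $8q\rho_s^2/\rho_{s+1}^2=8q\ell^{-4}$. Finally, each $z$ lies in some $a$, so (3) gives $|\delta_z|\le4B$.
\end{proof}

We next put each coordinate just below its threshold of detection. The truncated second moment argument is of the kind used to prove ``all-or-nothing'' transitions in sparse estimation, as in \cite{NZ}.

\begin{thm}\label{thm:lower}
For every $\gamma>0$ we have $kR(k)\ge(1-\gamma)\ln M(k)-O(\ln\ell)$.
\end{thm}

\begin{proof}
Let $\gamma$ be small, and take the objects of Proposition \ref{prp:sparse}. By (2), $|Z_c|=O(k)$.

\smallskip
\emph{The prior.} View $\cA$ as the tree of its initial segments. For $c=j,\dots,1$ in turn, group the segments of length $c-1$ by the integer part of the binary logarithm of their number of children. Keep the group that accounts for most tuples. Then delete whole subtrees, so that all its segments have the same number $N_c$ of children. Each step loses a factor $O(\ell)$. Hence
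\[
 \sum_c\ln N_c\ge\ln M(k)-O(\ln\ell).
\]
Let $a$ be a uniformly random leaf of the pruned tree. Given its earlier entries, $a_c$ takes each value with probability at most $1/N_c$. So for any set $J$ of colors and any fixed $a'$,
\begin{equation}\label{eq:spread}
 \Pr(a_c=a'_c\text{ for all }c\in J)\le\prod_{c\in J}N_c^{-1}.
\end{equation}
Call $c$, and the elements of $Z_c$, \emph{heavy} if $N_c^\gamma\ge\ell^3$. The sum $T$ of $\ln N_c$ over heavy $c$ satisfies $\ln M(k)-O(\ln\ell)\le T=O(\ell)$. We may assume $T>0$. From now on $c$ and $z$ range over heavy colors and elements only.

\smallskip
\emph{The input distribution.} Write $f(z)$ for $f(x_z)$, and put $K_z=K(f_0(z)+\delta_z,f_0(z))\asymp\delta_z^2$. Give $z\in Z_c$ the probability
\[
 P(z)=\frac{(1-2\gamma)\ln N_c}{kK_z}.
\]
By (2) these add up to $O(1/\ell)$. Put the remaining mass on $x_*$. We tell the learner which index $z$ or $*$ each example came from, which can only help.

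Let $Q_a$ be the law of the sample when the responses have parameter $f_0(z)+\delta_z\one_{z\in a}$ at $z$ and $f_0(x_*)$ at $*$. Let $Q_0$ be its law under $f_0$. By (3) and \eqref{eq:K}, the divergence of the true law under $f_a$ from $Q_a$ is $O(\ell\cdot\ell^{-4}+\ell^{-2})$. So these two laws differ by $o(1)$ in total variation.

\smallskip
\emph{A good learner finds a coordinate.} We may assume that the output $\hat f$ takes values in $[-B,B]$, since clipping reduces the excess loss. Let
\[
 \hat A=\{z\colon|\hat f(z)-f_0(z)|>\gamma|\delta_z|\},\qquad
 \Delta=k\sum_zP(z)K(f_a(z),\hat f(z)).
\]
The excess loss is at least $\Delta/k$. By (3) and \eqref{eq:K}, each $z\in\hat A\setminus a$ contributes at least a positive constant to $\Delta$. Each $z\in a\setminus\hat A$ has $K(f_a(z),\hat f(z))\ge(1-C_1\gamma)K_z$, where $C_1$ does not depend on $\gamma$. So there is a constant $C$ such that
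\begin{equation}\label{eq:loss}
 \Delta\ge(1-C_1\gamma)(1-2\gamma)T
\end{equation}
outside the event $E=\{|\hat A|\le C\ell,\ \hat A\cap a\ne\emptyset\}$.

\smallskip
\emph{No learner finds a coordinate.} We show that $\Pr(E)=o(1)$ when the sample is drawn from $Q_a$. Let $\Lambda_z$ be the product of the ratios $p_{f_0(z)+\delta_z}(y)/p_{f_0(z)}(y)$ over the examples with index $z$. For any set $A$ of indices, $\Lambda_A=\prod_{z\in A}\Lambda_z$ is a likelihood ratio with respect to $Q_0$, and so has $Q_0$-mean one. In particular $dQ_a/dQ_0=\Lambda_a$.

Under $Q_a$, the variable $\ln\Lambda_{a_c}$ has mean $(1-2\gamma)\ln N_c$. By \eqref{eq:K} its variance is $O(\ln N_c)$. By Chebyshev's inequality, the event
\[
 G_a=\{\Lambda_{a_c}\le N_c^{1-\gamma}\text{ for all }c\}
\]
has probability $1-o(1)$. Put $V_z=\E_a[\one_{z\in a}\Lambda_a\one_{G_a}]$, where only $a$ is averaged. By Cauchy--Schwarz,
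\[
 \Pr(E\cap G_a)\le\E_{Q_0}\Big[\one_{|\hat A|\le C\ell}\sum_{z\in\hat A}V_z\Big]
 \le\Big(C\ell\sum_z\E_{Q_0}V_z^2\Big)^{1/2}.
\]
Let $a'$ be an independent copy of $a$. Since $\Lambda_a\Lambda_{a'}=\Lambda_{a\cap a'}\Lambda_{a\cup a'}$,
\[
 \E_{Q_0}[\Lambda_a\Lambda_{a'}\one_{G_a}]\le\prod_{c\colon a_c=a'_c}N_c^{1-\gamma}.
\]
Only pairs $a,a'$ that share a heavy element contribute to $\sum_zV_z^2$. So \eqref{eq:spread} gives
\[
 \sum_z\E_{Q_0}V_z^2\le j\sum_{J\ne\emptyset}\ \prod_{c\in J}N_c^{-\gamma}\le j2^j\ell^{-3}.
\]
Thus $\Pr(E)=o(1)$, also under the true law. By \eqref{eq:loss},
\[
 kR(k)\ge(1-o(1))(1-C_1\gamma)(1-2\gamma)T .
\]
Renaming $\gamma$ finishes the proof.
\end{proof}

Theorems \ref{thm:upper}, \ref{thm:agnostic} and \ref{thm:lower} together give our main result.

\begin{thm}\label{thm:main}
Let $\cF$ be a bounded class of finite pseudo-dimension, and let $\gamma>0$. For all large $k$,
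\[
 |kR(k)-\ln M(k)|\le\gamma\ln M(k)+O(\ln\ln k).
\]
For cross-entropy the same holds for $\Rag(k)$. In particular, these risks are asymptotic to $\ln M(k)/k$ whenever $\ln M(k)/\ln\ln k\to\infty$, and always
\[
 \limsup_{k\to\infty}\frac{kR(k)}{\ln k}=\lvc(\cF),
\]
and likewise for $\Rag$.
\end{thm}

The risks are non-increasing in $k$, so inverting the last formula gives \eqref{eq:intro2}.

\section{Sample complexity III}

It remains to compute the constant for networks. Given a network $\cC$ and $1\le B\le\infty$, let $\cF_B$ be the class of functions $F(\cdot,\bar w)$, $\bar w\in\setR^m$, with outputs clipped to $[-B,B]$. The weights are unrestricted. A fully connected network with $n$ inputs, $H$ hidden layers of width $W$ and an affine output has
\[
 m=(H-1)W^2+(n+H+1)W+1 .
\]

\begin{thm}\label{thm:networks}
Let $\cC$ be a definable network with $m$ weights. Let $r(k)$ be either the risk $R(k)$ of $\cF_B$ with $B<\infty$, or the agnostic cross-entropy risk of $\cF_B$ with $B\le\infty$. Then
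\[
 r(k)\le(m+o(1))\frac{\ln k}k .
\]
Suppose moreover that $\cC$ is fully connected, with $n\ge3$, $H\ge3$ and $W\ge5$, and that its activation $\sigma$ is definable, Lipschitz and not affine. Then
\[
 r(k)\ge\big((H-2)(W-4)^2-o(1)\big)\frac{\ln k}k .
\]
For $n\le W$, the ratio of the two coefficients is $1-O(1/H+1/W)$, with an absolute constant.
\end{thm}

The hypothesis on $\sigma$ holds for ReLU, $\tanh$, the logistic sigmoid, softplus and GELU.

\begin{proof}
The upper bound follows from Fact \ref{fct:omin}, Lemma \ref{lem:packing} and Theorems \ref{thm:upper} and \ref{thm:agnostic}. For the lower bound, put $j=(H-2)(W-4)^2$. Let $\cF$ be the class of those functions of the network that take all their values in $[-1,1]$. It is contained in every $\cF_B$. By Theorem \ref{thm:lower}, it suffices to show that $M(k)\ge\lfloor k/j\rfloor^j$ for $\cF$.

\smallskip
\emph{Two properties of $\sigma$.} The derivative $\sigma'$ is bounded and piecewise monotone. So the distribution $\sigma''$ is a nonzero finite signed measure, and its Fourier transform is nonzero on some interval. It follows that for distinct numbers $b_u$, the functions $\sigma(\xi-b_u)$ and $\sigma'(\xi-b_u)$ are linearly independent, even modulo null sets. Indeed, differentiate a linear relation twice and take Fourier transforms. This gives $\sum_u(\alpha_u+i\omega\alpha_u')e^{-ib_u\omega}=0$ on an interval, so all coefficients vanish.

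Next, $\beta(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ is the convolution of $\sigma''$ with a triangular kernel. So it is not identically zero, and it tends to $0$ at $\pm\infty$. Let $t_0$ maximize $|\beta|$.

\smallskip
\emph{The network.} Use three input coordinates $\xi_0,\xi_1,\zeta$. In each of the first $H-1$ hidden layers, reserve four units as channels, and suppose for now that they are linear. Three of them carry $\xi_0,\xi_1,\zeta$. The fourth carries the sum of all the non-reserved units of the earlier layers. A non-reserved unit $u$ of layer $l$ computes
\[
 h_u=\sigma\Big(\xi_{l\bmod2}-b_u+\sum_{u'}w_{uu'}h_{u'}\Big).
\]
Here $u'$ runs over the non-reserved units of layer $l-1$ (the sum is empty if $l=1$), and the $b_u$ are fixed distinct numbers. There are $j$ weights $w_{uu'}$. The last hidden layer has access to $\zeta$ and to $G(\xi,w)=\sum_uh_u$, where $\xi=(\xi_0,\xi_1)$.

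For $\xi$ outside finitely many lines, $G$ is $C^1$ in $w$ near $w=0$, and
\[
 \frac{\partial G}{\partial w_{uu'}}(\xi,0)=\sigma'(\xi_{l\bmod2}-b_u)\,\sigma(\xi_{(l-1)\bmod2}-b_{u'}).
\]
These are $j$ distinct products of a function of $\xi_0$ and a function of $\xi_1$, taken from linearly independent families. So they are linearly independent. Hence there are $\xi^1,\dots,\xi^j$ such that $w\mapsto(G(\xi^c,w))_{c\le j}$ has an invertible derivative at $0$. Its image contains a product of open intervals $I_1\times\dots\times I_j$.

\smallskip
\emph{The packing.} For each $c$, take $\lfloor k/j\rfloor$ inputs $(\xi^c,\zeta)$ with distinct $\zeta\in I_c$. Repeat fewer than $j$ of them to get a list of length $k$. Select one input $(\xi^c,\zeta_c)$ for each $c$, and choose $w$ with $G(\xi^c,w)=\zeta_c$ for all $c$. With three units of the last hidden layer, the network can output
\[
 \beta\big(t_0+A(G(\xi,w)-\zeta)\big)/\beta(t_0)\in[-1,1].
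\]
As $A\to\infty$, this converges on our list to the indicator of the selected inputs.

Finally we remove the linear channels. Choose $t_1$ with $\sigma'(t_1)\ne0$. The map $t\mapsto(\sigma(t_1+\eta t)-\sigma(t_1))/(\eta\sigma'(t_1))$ is computed by one unit, after absorbing affine maps into the adjacent weights. It tends to the identity locally uniformly as $\eta\to0$. Using it for the channels changes the outputs on our list arbitrarily little, and keeps all outputs in $[-1,1]$.

We obtain $\lfloor k/j\rfloor^j$ members of $\cF$ whose pairwise distances lie between $1$ and a constant, as required.
\end{proof}

For other models the local VC-density can be a different number, and Theorem \ref{thm:main} still gives the exact risk.

\begin{exm}
Consider one neuron, $f_w(x)=\tanh\langle w,(x,1)\rangle$, with $x\in\setR^n$ and $n$ even. We claim that $M(k)=k^{n/2+o(1)}$. So its agnostic cross-entropy risk is asymptotic to $\frac n2\ln k/k$, and its minimax squared error under Gaussian noise of variance $s^2$ is asymptotic to $ns^2\ln k/k$.

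For the lower bound, take $k$ points $(t,t^2,\dots,t^n)$ on the moment curve. For any $n/2$ of them, $\prod_i(t-t_i)^2$ is an affine function of the input that vanishes on these points and is positive on the others. Multiplying it by a large constant gives $M(k)\ge\binom k{n/2}$.

For the upper bound, use Step 2 of Proposition \ref{prp:sparse} with $\lambda=\ell^4$, for any member $f_0=f_{w_0}$ of an optimal packing. By Poisson tail bounds, there is a set of $O(k\ell^4)$ marks on which all hit sets are distinct and have size at most $\ell^7$. Almost surely no mark lies on the graph of a member of the packing. So a mark that is hit at all is hit exactly by those members with $\langle w-w_0,v_z\rangle>1$, for some $v_z\in\setR^{n+1}$. By Clarkson and Shor \cite{CS}, halfspaces cut out $O(u^{\lfloor p/2\rfloor}h^{\lceil p/2\rceil})$ subsets of size at most $h$ from $u$ points of $\setR^p$. With $p=n+1$ this gives $M(k)\le k^{n/2}\ell^{O(1)}$.
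\end{exm}

\begin{exm}
Let $\cX$ consist of the points and the lines of the plane, and let $\cF$ consist of the indicators of incident point-line pairs, as in \cite{ADHMS}. The Szemer\'edi--Trotter theorem and its sharpness give $M(k)=\Theta(k^{4/3})$. So this semialgebraic class has $R(k)\sim\frac43\ln k/k$. The fractional densities known from model theory thus occur as exact constants in sample complexity.
\end{exm}

\end{document}
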